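# On the Price of Data-Monotonicity in Bandit Learning: Inferior Actions Must Stay in Play

Claude

*Autonomous unpublished manuscript*

## Abstract

A bandit algorithm is *non-degrading* if free extra samples never raise its regret above the regret it has without them. It is *data-monotone* if more or earlier samples never raise its regret (Krishnamurthy, 2026). We show that the second requirement is far more expensive than the first. With three Gaussian actions and $O(T\log T)$ extra samples, every data-monotone algorithm has regret $\Omega(\sqrt{T/\log T})$ on an instance where a non-degrading algorithm has regret $o(1)$. Moreover, a data-monotone algorithm that quickly drops inferior actions on balanced data must, on unbalanced data, play an inferior action in a constant fraction of the rounds, however many samples show it to be inferior. With $K$ actions, the obstruction survives relaxing monotonicity by a factor of order $K^{1/3}$. We also construct an exactly data-monotone algorithm with regret $\widetilde O(\sqrt{KT})$ that matches our lower bound up to logarithmic factors.

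## 1 Introduction

Monotone learning curves come cheaply in classification. Any classifier can be modified, at a small additive cost, so that its expected error never grows with the sample size (Bousquet et al., 2022). Sample sizes there form a chain, so a learner only has to improve on one predecessor.

Krishnamurthy (2026) raised the corresponding question for bandits that receive free samples of their actions. That paper shows that such samples can hurt UCB. It defines data-monotonicity and proposes a wrapper that consumes extra samples evenly across actions. The wrapper leaves most of an unbalanced data set unused, and the paper asks whether it makes optimal use of the information. We ask this of all algorithms at once:

> *Can a data-monotone learner stop playing an action once the extra samples have shown that another action is better?*

In general it cannot. With one sample size per action, data sets are only partially ordered. A learner holding the union of two data sets must do at least as well as it does with either one, and these two demands can conflict. The conflict can be resolved only by incurring avoidable regret on one of the smaller data sets.

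The table shows the outcome for two optimal actions and a third that is worse by $\delta\le 1/(3600\sqrt T)$. The balanced design gives $m$ samples of every action. The unbalanced design gives $n$ samples of the inferior action and of one optimal action. Here $\delta^{-2}\le m,n\le T^2$.

| Algorithm | Guarantee | Regret, balanced | Regret, unbalanced |
|---|---|---|---|
| SUB (Proposition 3) | non-degrading | $\le\delta Te^{-\delta^2m/4}$ | $\le\delta Te^{-\delta^2n/4}$ |
| BAL (Proposition 3) | data-monotone | $\le\delta Te^{-\delta^2m/4}$ | $\Theta(\delta T)$ |
| NEST (Theorem 4) | data-monotone | $\widetilde O(T/\sqrt m)$ | $\widetilde O(T/\sqrt n)$ |

Our lower bound says that no data-monotone algorithm beats order $T/\sqrt n$ in the last column. It also says that an exponential rate on balanced data forces order $\delta T$ in the last column, which is the order of the regret of uniformly random play.

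### 1.1 Our Contributions

- **Inferior actions must stay in play.** We prove both lower bounds for all data-monotone algorithms with $K\ge3$ actions (Theorem 1 and Corollary 2). The theorem tolerates multiplicative and additive violations of monotonicity.
- **Non-degradation is strictly cheaper.** A simple non-degrading algorithm avoids both bounds (Proposition 3).
- **The rate is tight.** We give an exactly data-monotone algorithm that handles every design and uses unbalanced samples at the best possible rate, up to logarithms (Theorem 4).

### 1.2 Related Work

**Bandits with extra samples.** Regret bounds with offline or auxiliary samples are given by Shivaswamy and Joachims (2012), Gur and Momeni (2019), Cheung and Lyu (2024) and Sentenac et al. (2025). Their lower bounds reflect a shortage of information. Ours apply to designs that contain enough information for exponentially small regret on the instance at hand. Feeding stored samples to a base algorithm on request is due to Banerjee et al. (2022).

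**Selection and simultaneous dominance.** With equal sample sizes, choosing the largest sample mean is optimal among symmetric rules (Bahadur, 1950; Eaton, 1967). With unequal sizes, its probability of correct selection can fall when one sample grows (Lam and Chiu, 1976; Tong and Wetzell, 1979). Those negative results concern one rule.

The closest precedent for our argument is Theorem 12 of Bhaskara et al. (2026): no strategy dominates two distinct fixed distributions over two alternatives. In our setting no benchmarks are imposed from outside. We show that a monotone learner creates two conflicting benchmarks of its own, and we quantify the regret needed to reconcile them.

**Monotone learning.** Bousquet et al. (2022) withhold a little performance and release it as the sample grows. NEST uses this device in its last round. It also uses the inclusive value of the nested logit model (McFadden, 1978), complex shifts for unbiased estimation of functions of a normal mean (Stefanski, 1989; Stefanski and Cook, 1995), and action elimination (Even-Dar et al., 2006).

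## 2 Setting and Preliminaries

There are $K$ actions and $T$ rounds. Action $i$ has rewards $\mathcal N(\mu_i,1)$, where $\mu\in[0,1]^K$, and its gap is $\Delta_i=\max_j\mu_j-\mu_i$. The learner observes the reward of each action it plays.

**Extra information.** A design $D$ is a fixed array of nonnegative integers. Before round $t$, the learner receives $D_i(t)$ independent samples of action $i$ at no cost. Write $s_i(t)=\sum_{u\le t}D_i(u)$. A design $E$ *dominates* $D$, written $E\succeq D$, if every $s_i(t)$ is at least as large under $E$ as under $D$. The empty design is $\mathbf 0$.

**Algorithm and regret.** Algorithms may be randomized and may know $T$. Let $N_S(D,\mu)$ be the expected number of plays of actions in a set $S$. The regret is
$$R(D,\mu)=\sum_i\Delta_iN_i(D,\mu).$$

**Definition 1 (Monotonicity).** Let $\rho\ge1$ and $b\ge0$. An algorithm is *$(\rho,b)$-monotone at horizon $T$* if
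$$R(E,\mu)\le\rho R(D,\mu)+b\qquad\text{for all }\mu\text{ and all }E\succeq D.$$
It is *data-monotone* if this holds with $(\rho,b)=(1,0)$. It is *non-degrading* if $R(E,\mu)\le R(\mathbf 0,\mu)$ for all $E$ and $\mu$.

Krishnamurthy (2026) imposes these last two properties at all horizons beyond a threshold $T_0$. Our lower bound needs just one horizon, so it applies whenever $T_0$ is independent of the instance and the designs. It does not exclude guarantees whose threshold depends on them.

## 3 Data-monotone algorithms keep playing inferior actions

Let $G$ be a set of actions and let $B=[K]\setminus G$. Our instances are
$$\mu_i=\tfrac12\quad(i\in G),\qquad \mu_i=\tfrac12-\delta\quad(i\in B).\tag{1}$$
We use two designs, both of which deliver all their samples before round 1:

- $M_m$ gives $m$ samples of every action.
- $U_n^a$, for $a\in G$, gives $n$ samples of every action in $B\cup\{a\}$ and no others.

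Under $U^a_n$, the sample means rank a given action of $B$ below $a$ except with probability at most $e^{-\delta^2n/4}$.

**Theorem 1.** *Let $\rho\ge1$, $k=\lceil2\rho\rceil$, $\varepsilon=1/(60\rho^2)$ and $K\ge3\rho^2(k-1)$. For every algorithm that is $(\rho,b)$-monotone at horizon $T$, there is a set $G$ of $k$ actions with the following property. For every $0<\delta\le\varepsilon^2/\sqrt T$ and every integer $m\ge\delta^{-2}$, there is an $a\in G$ such that, on instance (1),*
$$R(U^a_m,\mu)+b\ \ge\ \frac{\varepsilon}{24\rho}\cdot\frac{T}{\sqrt{km}},\tag{2}$$
*and, for every $n\ge0$,*
$$R(U^a_n,\mu)+R(M_m,\mu)+b\ \ge\ \frac{\varepsilon}{72\rho}\cdot\frac{T}{\sqrt{km\log(e\delta\sqrt{km})}}.\tag{3}$$

For $\rho=1$, the condition on $K$ is $K\ge3$. In general, $K\ge6\rho^3$ suffices.

Appendix A contains the proof. Here is the idea for three actions and a symmetric algorithm. Let $a$ and $o$ be the optimal actions, and suppose that the inferior action is dropped under both designs.

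Without extra samples the gap is too small to detect, so each action gets about a third of the plays. Under $U^a_n$, the share of $o$ cannot grow much, because $o$ might be the worst action without the learner noticing. So $o$ gets at most about $1/3$. Under $M_m$, action $a$ gets $1/2$.

Now take the smallest design $J$ that dominates both, and move $\mu_o$ by a small multiple $\eta$ of $1/\sqrt m$. If $\mu_o$ moves down, $J$ must match $U^a_n$ and give $o$ at most about $1/3$. If it moves up, $J$ must match $M_m$ and give $a$ at most about $1/2$. Under $J$ the two cases are nearly indistinguishable, and $1/3+1/2<1$. Hence one of the two smaller designs must already carry regret of order about $\eta T$.

The right side of (3) does not depend on $n$. This has the following consequence.

**Corollary 2.** *Let $K\ge3$ and $0<\delta\le1/(3600\sqrt T)$, and let $\varphi(z)=o\big(1/(z\sqrt{\log z})\big)$ as $z\to\infty$. Suppose an algorithm is data-monotone at horizon $T$ and satisfies*
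$$N_B(M_m,\mu)\le T\varphi(\delta\sqrt m)$$
*for all $m\ge\delta^{-2}$ and all instances (1) with $|G|=2$. Then for one such instance and one $a\in G$,*
$$N_B(U^a_n,\mu)\ge c_\varphi T\qquad\text{for every }n,$$
*where $c_\varphi>0$ depends only on $\varphi$.*

We draw three conclusions.

First, the poor use of unbalanced data by an evenly consuming wrapper cannot be repaired without giving up fast rates. An error rate $e^{-\Omega(\delta^2m)}$ on balanced data, or even $O(1/(\delta^2m))$, forces a constant fraction of inferior plays on unbalanced data of any size.

Second, the obstruction is robust. Fix $\rho$ and $K\ge6\rho^3$, and take $\delta=\varepsilon^2/\sqrt T$ and $m=\Theta(\delta^{-2}\log T)$. By (2), a $(\rho,b)$-monotone algorithm with bounded regret on these instances under the designs $U^a_m$ needs $b=\Omega(\sqrt{T/\log T})$.

Third, for an algorithm that does not use the horizon, regret is nondecreasing in time. If it is monotone at the horizon $\lfloor\varepsilon^4/\delta^2\rfloor$, the regret bounds obtained there persist on that fixed instance at every later horizon.

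### 3.1 Explore-Then-Commit and the balanced wrapper

Krishnamurthy (2026) states that Explore-Then-Commit is data-monotone. For $K\ge3$ this conflicts with Theorem 1, and the statement can be refuted directly.

Take $K=3$ and $h$ exploratory plays per action. Give $n\ge1$ extra samples of actions 1 and 2. When all means are equal, the algorithm commits to action 3 with probability
$$\frac14+\frac1{2\pi}\arcsin\frac{h+n}{2h+n}>\frac13.$$
By continuity, the extra samples raise the regret on $(\frac12,\frac12,\frac12-x)$ for small $x>0$, at every horizon $T>3h$. This is the phenomenon found by Lam and Chiu (1976). The published argument uses that the Gaussian measure of a star-shaped set increases when the covariance decreases. That holds for proportional covariances, but not in general.

The wrapper of that paper also misses exact monotonicity, at least by a small amount. Run it on UCB with $T\ge K$ and one extra sample of the optimal action. It executes the first $T+1$ requests of UCB with one optimal request removed. Its regret is therefore that of UCB at horizon $T+1$, which exceeds that at horizon $T$. The allowance $b$ in Theorem 1 covers violations of this kind. We rely on neither of these two claims.

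## 4 Non-degrading algorithms can drop inferior actions

Let BASE be any ordinary bandit algorithm, preceded by a uniformly random relabelling of the actions.

The algorithm SUB sets $S=\{i:D_i(1)\ge T\}$. If $S$ is empty, it runs BASE and ignores the extra samples. Otherwise it stores $n=\min_{i\in S}D_i(1)$ samples of each action in $S$, and finds the action $\hat\imath\in S$ with the largest sample mean. It then runs BASE as follows:

- A request for $j\notin S$ is played, and the reward is returned to BASE.
- A request for $j\in S$ is answered with the next stored sample of $j$, while SUB plays $\hat\imath$.

The algorithm BAL acts as SUB when $S=[K]$, and as BASE otherwise.

**Proposition 3.** *At horizon $T$, SUB is non-degrading and BAL is data-monotone. On every instance (1), for $m,n\ge T$ and $a\in G$, both algorithms satisfy*
$$N_B(M_m,\mu)\le|B|\,Te^{-\delta^2m/4}.$$
*SUB also satisfies $N_B(U^a_n,\mu)\le|B|\,Te^{-\delta^2n/4}$.*

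The proof, in Appendix B, is the classical symmetry argument for selection rules.

Take $K=3$, $T\ge2$, $\delta=1/(3600\sqrt T)$ and $m=\lceil4\delta^{-2}\log T\rceil$. Under $U^a_m$, SUB has regret at most $\delta$ for every choice of $G$ and $a$. By (2), every data-monotone algorithm has regret $\Omega(\sqrt{T/\log T})$ for some choice. This is the separation stated in the abstract.

## 5 NEST: Attaining the lower bound

**Theorem 4.** *There is a universal constant $C$ such that, for $K\ge2$ and $T>2K$, an algorithm NEST has the following properties. It is data-monotone at horizon $T$ and does not know the design in advance. For every design, every instance and every set $S$ containing an optimal action,*
$$\sum_{i\in S}\Delta_iN_i(D,\mu)\ \le\ C\log^3T\left(K+\sum_{t=1}^T\Big(\frac tK+\min_{i\in S}s_i(t)\Big)^{-1/2}\right).\tag{4}$$
*It also satisfies $R(D,\mu)\le CK\log^2T/\Delta_{\min}$, where $\Delta_{\min}$ is the smallest positive gap.*

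Taking $S=[K]$ gives regret $\widetilde O(\sqrt{KT})$ under every design, and $\widetilde O(K+T/\sqrt m)$ under $M_m$. Taking $S=B\cup\{a\}$ gives $\widetilde O(K+T/\sqrt n)$ under $U^a_n$ on instance (1). Thus, for $\rho=1$, both (2) and (3) are tight up to logarithms when $m\le(T/K)^2$ and $n\ge m$. The last assertion shows that, for fixed $K$, the range of $\delta$ in Theorem 1 can be enlarged by at most a logarithmic factor.

The construction, given in Appendix C, has three parts.

1. **An ideal rule.** We group actions by their sample counts and combine their means by nested log-mean-exp averages, with sharper averages for better-sampled groups. The result increases with every sample count, and it is the expected reward of an explicit distribution over actions.
2. **An almost unbiased implementation.** That distribution depends on the unknown means. Evaluating it at the sample means plus imaginary Gaussian noise gives a valid distribution with negligible bias.
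3. **An exact correction.** The last round cancels the bias at equal means and releases a small gain that outweighs the remaining error.

NEST uses the horizon and the Gaussian model. We make no claim about its running time.

## 6 Conclusion

Non-degradation and data-monotonicity have different statistical prices once there are three actions. A non-degrading learner can drop an inferior action at an exponential rate. A data-monotone learner must either accept the slow rate $1/\sqrt m$ on balanced data, up to logarithms, or keep playing the inferior action on unbalanced data of any size. Both alternatives are attained. We do not know whether the tolerated factor $K^{1/3}$ is the largest possible.

## A Proofs of Theorem 1 and Corollary 2

**Change of measure.** Suppose two instances differ by at most $x$ in each coordinate, and the design gives at most $s$ samples in total of the actions on which they differ. By the chain rule, the KL divergence between the two runs is at most $x^2(T+s)/2$. Pinsker's inequality (see Lattimore and Szepesvári, 2020, Chapters 14–15) then gives, for every set $S$,
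$$\frac{|N_S(D,\mu)-N_S(D,\mu')|}{T}\le\frac x2\sqrt{T+s}.\tag{5}$$

**Choice of $G$ and $a$.** Let $q(S)$ be the expected fraction of plays in $S$ under the design $\mathbf 0$ when all means equal $1/2$. Let $G$ consist of the $k$ actions with the smallest $q$, so that $q(G)\le k/K$.

Fix $\delta$ and $m$, and note that $m\ge T$. Let $\mu$ be instance (1), and set $M=M_m$ and $p_i=N_i(M,\mu)/T$. The average of $\rho p_a+\rho^2q(G\setminus\{a\})$ over $a\in G$ is at most
$$\frac\rho k+\frac{\rho^2(k-1)}K\le\frac12+\frac13.$$
We can therefore fix $a\in G$ such that, with $O=G\setminus\{a\}$,
$$\rho p_a+\rho^2q(O)\le\tfrac56.\tag{6}$$

Fix any $n$ and write $U=U^a_n$. Let $\mu^x$ be $\mu$ with $x$ added to every mean in $O$. Abbreviate
$$f^D_x(S)=N_S(D,\mu^x)/T,\qquad \bar R^D_x=R(D,\mu^x)/T,\qquad\bar b=b/T.$$
In particular, $\bar R_0^D=\delta f^D_0(B)$. All instances used below lie in $[0,1]^K$.

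**Claim 5 (Uncovered actions keep a small share).** *With $\gamma=\varepsilon/\sqrt T$,*
$$f^U_0(O)\le\rho\,(q(O)+2\varepsilon)+\bar b/\gamma.$$

*Proof.* We have $\delta\le\varepsilon\gamma$, so $\mu^{-\gamma}$ is within $\gamma$ of the all-$\frac12$ instance in each coordinate. By (5),
$$\bar R^{\mathbf 0}_{-\gamma}\le\delta+\gamma\,(q(O)+\varepsilon/2)\le\gamma\,(q(O)+3\varepsilon/2).$$
The design $U$ contains no samples of $O$, so (5) also gives
$$\bar R^U_{-\gamma}\ge\gamma f^U_{-\gamma}(O)\ge\gamma\,(f_0^U(O)-\varepsilon/2).$$
The claim follows from $\bar R^U_{-\gamma}\le\rho\bar R^{\mathbf 0}_{-\gamma}+\bar b$. ∎

**Claim 6 (Above $U$, action $a$ has a large share).** *If $J\succeq U$ and $0<\eta\le\delta$, then*
$$1-f^J_{-\eta}(a)\le\rho^2q(O)+\tfrac52\rho^2\varepsilon+\frac{2\rho(\bar R^U_0+\bar b)}\eta.$$

*Proof.* By (5) and $\delta\sqrt T\le\varepsilon^2$,
$$\bar R^U_{-\eta}=\eta f^U_{-\eta}(O)+\delta f^U_{-\eta}(B)\le\eta f^U_0(O)+\bar R^U_0+(\eta+\delta)\frac{\eta\sqrt T}2\le\eta\,(f^U_0(O)+\varepsilon^2)+\bar R^U_0.$$
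In $\mu^{-\eta}$, every action other than $a$ has gap at least $\eta$. Hence
$$\eta\,(1-f^J_{-\eta}(a))\le\bar R^J_{-\eta}\le\rho\bar R^U_{-\eta}+\bar b.$$
Combine these bounds with Claim 5, using $\eta\le\gamma$ and $\varepsilon\le\frac12$. ∎

**Proof of (2).** Take $n=m$, $J=M$ and $\eta=\varepsilon/\sqrt{km}$, which is at most $\delta$. Since $T+(k-1)m\le km$, (5) gives $f^M_{-\eta}(a)\le p_a+\varepsilon/2$. Claim 6 and (6) now yield
$$1\le\tfrac56+3\rho^2\varepsilon+2\rho(\bar R^U_0+\bar b)/\eta.$$
As $3\rho^2\varepsilon\le\frac1{12}$, we obtain $\bar R^U_0+\bar b\ge\eta/(24\rho)$. ∎

For (3), let $n$ be arbitrary. Let $J$ give $\max(n,m)$ samples of each action in $B\cup\{a\}$ and $m$ samples of each action in $O$, all before round 1. Then $J\succeq U$ and $J\succeq M$. Set
$$H=\log(e\delta\sqrt{km})\ge1,\qquad\kappa=\varepsilon/\sqrt H,\qquad\eta=\kappa/\sqrt{km}\le\delta.$$

**Claim 7 (Above $M$, action $a$ has a small share).** *For this $J$ and $\eta$,*
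$$f^J_{-\eta}(a)\le\rho p_a+\tfrac52\rho^2\varepsilon+\frac{6\rho\bar R^M_0+\bar b}\eta.$$

*Proof.* The additive error in (5) is too large for $f^M_\eta(B)$, so we bound this quantity multiplicatively.

Under design $M$, let $\Lambda$ be the likelihood ratio of the run on $\mu^\eta$ to the run on $\mu$. Let $\nu\le km$ be the number of samples observed from $O$, and let $V$ be the sum of their deviations from $\frac12+\eta$. Then $\Lambda=\exp(\eta V+\eta^2\nu/2)$.

On $\mu^\eta$, the variable $\exp(u\eta V-u^2\eta^2\nu/2)$ has mean one for every $u$. So for $u\ge1$,
$$\mathbb E_\eta\Lambda^u\le e^{(u^2+u)\kappa^2/2}\le e^{u^2\kappa^2}.$$
Markov's inequality with $u=1/(2\kappa^2)$ gives $\mathbb P_\eta(\Lambda>e)\le e^{-1/(4\kappa^2)}$. Splitting on this event,
$$f^M_\eta(B)\le e\,f^M_0(B)+e^{-H/(4\varepsilon^2)}.$$
Since $\delta/\eta=e^{H-1}\sqrt H/\varepsilon$, $H\ge1$ and $\varepsilon\le1/60$,
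$$\frac{2\delta}\eta\,e^{-H/(4\varepsilon^2)}\le\frac1\varepsilon\,e^{2H-H/(4\varepsilon^2)}\le\frac1\varepsilon\,e^{2-1/(4\varepsilon^2)}\le\varepsilon.$$
Also $f^M_\eta(a)\le p_a+\varepsilon/2$ by (5). Therefore
$$\bar R^M_\eta=\eta f^M_\eta(a)+(\delta+\eta)f^M_\eta(B)\le\eta\,(p_a+3\varepsilon/2)+6\bar R^M_0.$$
Monotonicity gives $\eta f^J_\eta(a)\le\bar R^J_\eta\le\rho\bar R^M_\eta+\bar b$. Finally, $J$ has only $(k-1)m$ samples of $O$, so (5) gives $f^J_{-\eta}(a)\le f^J_\eta(a)+\varepsilon$. These three inequalities prove the claim. ∎

**Proof of (3).** Add Claims 6 and 7 and use (6):
$$1\le\tfrac56+5\rho^2\varepsilon+6\rho\,(\bar R^U_0+\bar R^M_0+\bar b)/\eta.$$
Since $5\rho^2\varepsilon=\frac1{12}$, we obtain $\bar R^U_0+\bar R^M_0+\bar b\ge\eta/(72\rho)$. ∎

**Proof of Corollary 2.** Put $z=\delta\sqrt m$. Dividing (3) by $\delta$, with $\rho=1$ and $b=0$, gives
$$N_B(U^a_n,\mu)+N_B(M_m,\mu)\ge T\chi(z),\qquad\chi(z)=\frac1{4320\,z\sqrt{2\log(e\sqrt2z)}}.$$
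Choose $z_0\ge1$ such that $\varphi\le\chi/2$ on $[z_0,\infty)$, and take $m=\lceil z_0^2/\delta^2\rceil$. Then $z\in[z_0,2z_0]$, and the corollary holds with $c_\varphi=\chi(2z_0)/2$. ∎

## B Proof of Proposition 3

Assume $S\neq\emptyset$. Let $j_t$ be the request of BASE in round $t$ within SUB. The stored samples never run out, so $(j_t)$ has the law of an ordinary run of BASE.

The expected rewards of SUB and BASE are unchanged when the means in $S$ are permuted. We may therefore apply a uniformly random permutation $\pi$ to these means. Condition on the stored samples, the reward sequences of the actions outside $S$, and the random bits of BASE. This determines $\hat\imath$ and $j_t$. The conditional probability of $\pi$ is proportional to
$$\exp\Big(n\sum_{j\in S}\bar X_j\,\mu_{\pi(j)}\Big),$$
where $\bar X_j$ is the stored sample mean of $j$.

Suppose $j_t\in S\setminus\{\hat\imath\}$. Pair each permutation with the one that exchanges the means of $\hat\imath$ and $j_t$. Since $\bar X_{\hat\imath}\ge\bar X_{j_t}$, the member of the pair that gives $\hat\imath$ the larger mean is at least as likely as the other. Replacing $j_t$ by $\hat\imath$ thus cannot lower the conditional expected reward. Hence SUB is non-degrading.

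BAL depends on the design only through $n=\min_iD_i(1)$, which is nondecreasing under dominance. Compare two values $n'\le n$. If $n'<T$, the required inequality is trivial or follows from the previous paragraph. If $n'\ge T$, repeat the argument with $j_t$ replaced by the empirical best action on the first $n'$ samples.

For the bounds on $N_B$, note that $B\cup\{a\}\subseteq S$ in each case. An action $j\in B$ is then played only if $\bar X_j\ge\bar X_a$. With $n$ samples of each, this has probability at most $e^{-\delta^2n/4}$. ∎

## C Proof of Theorem 4

Let $C_0$ be a sufficiently large universal constant, and set
$$L=\lceil\log_2T\rceil,\qquad w=\lceil C_0\sqrt{\log T}\rceil,\qquad\beta_h=\frac{2^h}{100w(L+1)},\qquad\theta=Ke^{-w^2/2}.$$

### C.1 The ideal rule

Fix a nonempty set $A$ of actions and levels $\ell_j\in\{0,\dots,L\}$ for $j\in A$. Put $S_h=\{j\in A:\ell_j\ge h\}$. For $x\in\mathbb R^A$, for $h$ running from $\max_j\ell_j$ down to $0$, and for $j\in S_h$, define
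$$v_{h,j}=\begin{cases}x_j&\ell_j=h,\\W_{h+1}&\ell_j>h,\end{cases}\qquad W_h=\frac1{\beta_h}\log\Big(\frac1{|S_h|}\sum_{j\in S_h}e^{\beta_hv_{h,j}}\Big),$$
$$g_{h,j}=\int_0^1\frac{e^{u\beta_hv_{h,j}}}{\sum_{j'\in S_h}e^{u\beta_hv_{h,j'}}}\,du,\qquad P_{h,j}=\begin{cases}g_{h,j}&\ell_j=h,\\P_{h+1,j}\sum_{j'\in S_{h+1}}g_{h,j'}&\ell_j>h.\end{cases}$$
Write $P^{A,\ell}(x)=(P_{0,j})_{j\in A}$, or simply $P(x)$, extended by zero outside $A$. It is a probability vector, and it is unchanged when a constant is added to all coordinates of $x$.

Integrating the derivative of $u\mapsto\beta_h^{-1}\log\big(|S_h|^{-1}\sum_je^{u\beta_hv_{h,j}}\big)$ over $[0,1]$ gives $W_h=\sum_jg_{h,j}v_{h,j}$. By downward induction,
$$W_h=\sum_{j\in S_h}P_{h,j}\,x_j.\tag{7}$$

**Lemma 8 (The ideal rule is monotone and accurate).** *The value $\langle P^{A,\ell}(x),x\rangle$ is nondecreasing in every level. For every nonempty $S_h$,*
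$$\sum_{j\in S_h}P_j(x)\Big(\max_{j'\in S_h}x_{j'}-x_j\Big)\le\frac{\log K}{\beta_h}.$$

*Proof.* For a list $y$, let $\mathsf m_\beta(y)=\beta^{-1}\log(\operatorname{avg}_je^{\beta y_j})$. This is nondecreasing in $\beta$ by the power mean inequality. It is unchanged when every entry of a sublist is replaced by that sublist's $\mathsf m_\beta$.

Raise $\ell_j$ from $h-1$ to $h$. The only set that changes is $S_h$, which becomes $S'=S_h\cup\{j\}$. Let $y$ be the old list $(v_{h-1,j'})_{j'\in S'}$. It consists of $|S_h|$ copies of the old $W_h$ and the entry $x_j$. The new $W_h$ equals $\mathsf m_{\beta_h}(y)$, which is at least $\mathsf m_{\beta_{h-1}}(y)$.

Thus $\sum_{j'\in S'}e^{\beta_{h-1}v_{h-1,j'}}$ does not decrease, and neither do $W_{h-1},\dots,W_0$. With (7), this proves the first assertion.

Apply that assertion to the action set $S_h$, lowering all its levels to $h$. This gives
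$$W_h\ge\mathsf m_{\beta_h}\big((x_j)_{j\in S_h}\big)\ge\max_{j\in S_h}x_j-\frac{\log K}{\beta_h}.$$
On $S_h$, the vector $P(x)$ is $(P_{h,j})_j$ times a factor at most one. So (7) gives the second assertion. ∎

### C.2 Estimating the ideal rule

Let $\sigma_j=2^{-\ell_j}$ and $\Omega=\{\xi\in\mathbb C^A:|\operatorname{Im}\xi_j|<2w\sigma_j\text{ for all }j\}$.

**Lemma 9 (Complex extension).** *$P$ extends holomorphically to $\Omega$, where it satisfies*
$$\operatorname{Re}P_j\ge0,\qquad\sum_jP_j=1,\qquad\sum_j|P_j|\le2.$$
*Let $h=\min_j\ell_j$. If $\xi\in\Omega$ has all coordinates within $6w2^{-h}$ of one real number $c$, then $\operatorname{Re}P_j(\xi)\ge1/(2K)$ for every $j$ with $\ell_j=h$.*

*Proof.* Put $\psi=1/(50(L+1))$, which equals $2w2^{-h}\beta_h$ for every level $h$. Suppose $|\operatorname{Im}v_{h,j}|<2w2^{-h}$ for all $j\in S_h$. Then the exponentials at level $h$, and their sums, lie in the sector $|\arg|<\psi$. So no denominator vanishes, and the principal logarithm gives $|\operatorname{Im}W_h|<2w2^{-h}$. By downward induction, this holds at every level.

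Each $g_{h,j}$, and each nonempty sum of them, has argument at most $2\psi$ in absolute value. Each $P_{h,j}$ is a product of at most $L+1$ such factors, so $|\arg P_{h,j}|\le1/25$. The identities $\sum_jP_{h,j}=1$ and (7) persist by analytic continuation. Hence $\sum_j|P_{h,j}|\le1/\cos(1/25)\le2$.

Now let $h$ be the lowest level, so that $P_j=g_{h,j}$ when $\ell_j=h$. By (7), $|v_{h,j'}-c|\le12w2^{-h}$ for all $j'$. Thus $|u\beta_h(v_{h,j'}-c)|\le0.12$, and each $e^{u\beta_h(v_{h,j'}-c)}$ is within $0.13$ of $1$. The integrand of $g_{h,j}$ therefore has real part at least $(1-0.26/0.87)/|A|\ge1/(2K)$. ∎

Let $Y_j$ be independent standard normal variables conditioned on $|Y_j|\le w$. With coordinatewise products, define
$$\widehat P^{A,\ell}(x)=\mathbb E_Y\operatorname{Re}P^{A,\ell}(x+\mathrm i\sigma Y).$$
By Lemma 9, this is a probability vector for every real $x$.

**Lemma 10 (Negligible bias).** *Let $Z$ be a standard normal vector. Every coordinate of*
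$$\operatorname{bias}^{A,\ell}(\mu)=\mathbb E\widehat P^{A,\ell}(\mu+\sigma Z)-P^{A,\ell}(\mu)$$
*is at most $\theta$ in absolute value, and is $4T\theta$-Lipschitz in $\mu$ for the sup norm.*

*Proof.* Let $\zeta=Z+\mathrm iY$, and let $Q$ be the event that $|\zeta_j|\le w$ for all $j$. On the disc of radius $w$, the density of $\zeta_j$ is the standard planar Gaussian density times a constant that is at least one. Hence $\mathbb P(Q^c)\le\theta$. Given $Q$, the $\zeta_j$ are independent and rotation invariant.

The mean value property, applied in each coordinate, gives $\mathbb E[P(\mu+\sigma\zeta)\mid Q]=P(\mu)$. Therefore
$$\operatorname{bias}^{A,\ell}(\mu)=\mathbb E\big[(\operatorname{Re}P(\mu+\sigma\zeta)-P(\mu))\mathbf 1_{Q^c}\big].$$
Both vectors in the difference are probability vectors, which proves the first bound.

Around any point with $|\operatorname{Im}\xi_j|\le w\sigma_j$ for all $j$, the open polydisc of radius $w2^{-L}$ lies in $\Omega$. By Cauchy's estimate, each coordinate of $P$ has derivative at most $2^{L+1}/w\le2T$ at that point, in any direction of sup norm one. Applying this to both terms proves the second bound. ∎

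### C.3 The algorithm

Let $\lambda_j(t)$ be the largest $h\in\{1,\dots,L\}$ with $2\cdot4^h\le s_j(t)$, or $0$ if there is none. By round $t$, NEST has admitted the first $2\cdot4^{\lambda_j(t)}$ extra samples of $j$ if $\lambda_j(t)\ge1$, and none otherwise. It does not look at the remaining extra samples.

Admitted samples and observed rewards of action $j$ are appended alternately to two tapes. Let $X_{j,h}$ and $X'_{j,h}$ be the averages of the first $4^h$ entries of these tapes. In the analysis, we regard all tapes as infinite independent sequences drawn in advance and uncovered as samples arrive.

**Algorithm NEST.**

1. In rounds $1,\dots,2K$, play each action twice. Set $A_{-1}=[K]$.
2. Divide rounds $2K+1,\dots,T-1$ into phases $r=0,1,\dots$ of lengths $16Kw^24^r$, truncating the last. At the start of phase $r$, set
$$A_r=\Big\{j\in A_{r-1}:X'_{j,r}\ge\max_{j'\in A_{r-1}}X'_{j',r}-2w2^{-r}\Big\}.$$
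3. In round $t$ of phase $r$, set $\ell_j(t)=\max(r,\lambda_j(t))$. Draw the action from $\widehat P^{A_r,\ell(t)}\big((X_{j,\ell_j(t)})_{j\in A_r}\big)$.
4. If step 2 or 3 needs an entry that has not been uncovered, declare failure and play uniformly through round $T-1$.
5. In round $T$, draw the action from distribution (8) below.

Every phase that occurs has $4^r<T$, so all levels are at most $L$.

To define the last round, let $\pi_t(\mu)$ be the law of the action in round $t$. For $t$ in phase $r$, put
$$\pi^*_t(\mu)=\mathbb E_\mu\big[P^{A_r,\ell(t)}(\mu)\big],\qquad\operatorname{err}_D(\mu)=\sum_{2K<t<T}\big(\pi_t(\mu)-\pi_t^*(\mu)\big).$$
Here $A_r$ is computed from the infinite tapes, so its law does not depend on the design.

Let $\mathrm{Duel}$ be the distribution obtained by picking a uniformly random pair of actions and taking the one with the larger $X_{j,0}$. The last round uses
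$$\Big(1-\frac{\alpha_D}2\Big)\mathrm{Unif}+\frac{\alpha_D}2\,\mathrm{Duel}-\operatorname{err}_D(0),\qquad\alpha_D=\frac1{TKL}\sum_{t\le T}\sum_j\lambda_j(t)\in[0,1].\tag{8}$$
The vector $\operatorname{err}_D(0)$ is evaluated at the instance with all means zero. It depends only on the numbers $\lambda_j(t)$, which the learner knows in round $T$. Its coordinates sum to zero, and Lemma 12 bounds them by $T^{-10}\le1/(2K)$. So (8) is a probability vector.

### C.4 The algorithm tracks the ideal rule

Let $\mathcal E$ be the event that $X_{j,h}$ and $X'_{j,h}$ are within $w2^{-h}$ of $\mu_j$ for all $j$ and all $h\le L$. Then $\mathbb P(\mathcal E^c)\le4(L+1)\theta$. On $\mathcal E$, the definition of $A_r$ gives
$$A_r\text{ contains every optimal action, and }\Delta_j\le4w2^{-r}\text{ for all }j\in A_r.\tag{9}$$

Define the *virtual run* to use the same tapes and random choices as NEST, with permission to read entries that have not been uncovered. The two runs agree until failure.

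**Lemma 11 (Failure is rare).** *NEST fails with probability at most $\vartheta=5(L+1)\theta$.*

*Proof.* Entries needed at level $0$ come from step 1. Entries needed at a level $\lambda_j(t)\ge1$ come from extra samples. It remains to show that, in the virtual run, each $j\in A_r$ has $2\cdot4^{r+1}$ samples when a full phase $r$ ends.

This is immediate if $\lambda_j\ge r+1$ at the end of the phase. Otherwise $\ell_j(t)=r$ throughout the phase, and this is the lowest level.

Condition on tapes in $\mathcal E$. By (9), every point at which step 3 evaluates $P$ has all its coordinates within $6w2^{-r}$ of the optimal mean. By Lemma 9, action $j$ is played with probability at least $1/(2K)$ in each round. Given the tapes, the virtual plays are independent across rounds.

The expected number of plays of $j$ is thus at least $8w^24^r$. By the Chernoff bound, there are at least $4w^24^r\ge2\cdot4^{r+1}$ plays except with probability at most $e^{-w^2}$. A union bound over actions and phases finishes the proof. ∎

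**Lemma 12 (The error is small and flat).** *Let $d=\max_j\mu_j-\min_j\mu_j$. For every design,*
$$\|\operatorname{err}_D(\mu)\|_\infty\le T^{-10},\qquad\|\operatorname{err}_D(\mu)-\operatorname{err}_D(0)\|_\infty\le T^{-10}d.$$

*Proof.* Adding a constant to all means changes neither $\pi_t$ nor $\pi_t^*$, so assume $\mu\in[0,d]^K$.

Both runs read only the first $4^L$ entries of each tape. These are $2K4^L\le T^4$ entries in total. Let $F$ be a bounded function of these entries and of the learner's random choices. Differentiating the Gaussian density and applying Cauchy–Schwarz gives
$$\Big|\frac{\partial}{\partial u}\mathbb E_{u\mu}F\Big|\le T^2d\,\big(\mathbb E_{u\mu}F^2\big)^{1/2},\qquad0\le u\le1.\tag{10}$$

Fix a round $t$ in phase $r$ and an action $j$. Let $F$ be the indicator that NEST plays $j$ in round $t$, minus the same indicator for the virtual run. The set $A_r$ is independent of the tapes used in step 3. Therefore
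$$\pi_{t,j}(\mu)-\pi^*_{t,j}(\mu)=\mathbb E_\mu F+\mathbb E_\mu\big[\operatorname{bias}_j^{A_r,\ell(t)}(\mu)\big].$$

By Lemma 11, the first term is at most $\vartheta$ in absolute value. By (10), it differs from its value at $0$ by at most $T^2d\sqrt\vartheta$.

By Lemma 10, the second term is at most $\theta$ in absolute value. Changing the argument of the bias from $\mu$ to $0$ changes it by at most $4T\theta d$. Then replacing $\mathbb E_\mu$ by $\mathbb E_0$ changes it by at most $T^2\theta d$, by (10).

Sum over $t$. Since $\theta\le T^{1-C_0^2/2}$, both bounds follow when $C_0$ is large enough. ∎

### C.5 Monotonicity and regret

**Monotonicity.** The law of all the actions is invariant under a common shift of the means, so again assume $\mu\in[0,d]^K$ with $d\le1$. Let $\bar\mu$ be the average of the means, and let $\Phi$ be the standard normal distribution function.

A duel between two actions whose means differ by $x\le1$ gains $x(\Phi(x/\sqrt2)-\frac12)\ge x^2/4$ over their average. Some pair has $x=d$. So the expected reward of $\mathrm{Duel}$ is $\bar\mu+\Gamma$, where $\Gamma\ge d^2/(2K^2)$ does not depend on the design.

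The total expected reward of NEST is exactly
$$(2K+1)\bar\mu+\sum_{2K<t<T}\langle\pi^*_t(\mu),\mu\rangle+\frac{\alpha_D}2\,\Gamma+\langle\operatorname{err}_D(\mu)-\operatorname{err}_D(0),\mu\rangle.\tag{11}$$

Let $E\succeq D$. Every $\lambda_j(t)$ is at least as large under $E$ as under $D$. If all of them are equal, the two runs have the same law. Otherwise $\alpha_E-\alpha_D\ge1/(TKL)$, and the terms of (11) change as follows when $D$ is replaced by $E$:

- The first term is unchanged.
- The second does not decrease, by Lemma 8.
- The third increases by at least $d^2/(4TK^3L)\ge T^{-5}d^2$.
- The fourth decreases by at most $2KT^{-10}d^2\le T^{-9}d^2$, by Lemma 12.

Hence $R(E,\mu)\le R(D,\mu)$.

**Regret.** The first $2K$ rounds and the last round contribute at most $2K+1$. Replacing $\pi_t$ by $\pi^*_t$ in the other rounds, and discarding $\mathcal E^c$, costs $O(1)$ in total. It remains to bound the ideal rule on $\mathcal E$.

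Let $S$ contain an optimal action, and let $t$ lie in phase $r$. Put $h=\max(r,\min_{j\in S}\lambda_j(t))$. By (9), the level set $S_h$ of $A_r$ contains $S\cap A_r$, including an optimal action. Lemma 8 gives
$$\sum_{j\in S}\Delta_j\,P^{A_r,\ell(t)}_j(\mu)\le100w(L+1)2^{-h}\log K.$$
We have $t\le24Kw^24^r$ and $4^{\lambda_j(t)}\ge\min(s_j(t)/8,T^2)$. Consequently,
$$2^{-h}\le7w\Big(\frac tK+\min_{j\in S}s_j(t)\Big)^{-1/2}+\frac1T.$$
Summing over $t$ proves (4), because $w^2(L+1)\log K=O(\log^3T)$.

Finally, by (9), phase $r$ contributes at most $64Kw^32^r$ to the regret of the ideal rule. It contributes nothing once $2^r>4w/\Delta_{\min}$. The sum over phases is $O(Kw^4/\Delta_{\min})=O(K\log^2T/\Delta_{\min})$. ∎
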